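# Speed-Induced Instability in Autonomous Vehicle Lateral Control: Exact Limits for the Internal Dynamics of the Linear Bicycle Model

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feedback-linearizing lateral controllers leave the vehicle heading to the internal dynamics, for which the existing varying-speed guarantee requires slow variation. This paper studies when speed variation destabilizes these dynamics in the forward-moving linear bicycle model. First, the exact critical speed is found when acceleration is unrestricted and the rear cornering stiffness varies arbitrarily in an interval. For a balanced vehicle ($I_z=mab$), it is approximately 1.469 times the tangent speed at the lowest stiffness. For other vehicles it solves a scalar equation, provided that, when $I_z<mab$, the stiffness ratio stays below an explicit bound that cannot be enlarged. Second, acceleration limits are imposed, with constant stiffness and stable frozen dynamics. Stability over all speed profiles is then equivalent to stability over a two-parameter family of clipped sawtooth profiles. This equivalence is proved for all balanced vehicles, and for other vehicles under explicit conditions on the acceleration limits or the minimum speed. For $I_z\le1.5mab$, the sharp asymptotic critical speed under small acceleration limits is also obtained. No jerk bound is used.

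**Index Terms**—Lateral control, internal dynamics, parametric resonance, parameter-varying systems, autonomous driving.

## I. Introduction

Autonomous vehicles must follow a path while they accelerate and brake. Input–output feedback linearization suits this task because it makes the lateral error dynamics independent of the longitudinal motion. However, it commits the steering input to the lateral error. The heading is left to internal dynamics that no choice of feedback gains can alter.

These internal dynamics form an oscillator whose damping depends on speed and whose stiffness depends on acceleration. The longitudinal controller could therefore pump a yaw oscillation while the lateral error remains zero. This paper determines when that can happen.

### A. Related Work and Motivation

At constant speed, internal stability reduces to a Hurwitz test [3]. The corresponding zeros lose damping at high speed, and look-ahead restores it [4]. Li et al. [1] retained the acceleration terms and applied a theorem on slowly varying systems [5]. Their Proposition 1 requires acceleration and jerk to be square integrable, or smaller than an unspecified constant, pointwise or on average. A subsequent platoon design [2] assumes the same conditions. These conditions give no numerical operating limits and leave open whether instability ever occurs.

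For general systems with rate-bounded parameters, parameter-dependent Lyapunov functions give sufficient conditions [6]. Periodic signals approximate the worst growth rate, but with no prescribed period or shape [7]. Exact criteria are known for planar systems under arbitrary switching [8]–[10]. They cannot impose that one coefficient is the derivative of a parameter appearing in another, as happens here.

We use three established ideas. Section III and Lemma 4(i) follow the most-unstable-trajectory method of [8]–[10]. Lemma 3 uses the exchange of crossing curves from Aubry–Mather theory [11]; see [12] for a related reduction to periodic controls. Proposition 2 adapts Miele's comparison of planar paths [13]. Optimal pumping of a swing [14] is a mechanical relative of the problem. To the best of our knowledge, the thresholds and the sawtooth criterion below are new.

### B. Proposed Framework and Contributions

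We remove the acceleration from the state equations and maximize the amplification between consecutive zeros of the heading error. This yields three results.

1) The exact critical speed under unrestricted acceleration and time-varying stiffness, subject to a stiffness-ratio bound when $I_z<mab$. Decay per unit distance is uniform down to arbitrarily low speeds. For balanced vehicles, the result also gives the exact look-ahead requirement.

2) A necessary and sufficient two-parameter test under speed and acceleration limits, for constant stiffness and stable frozen dynamics. It covers all balanced vehicles. It covers the others if the minimum speed is high enough, or if $I_z\le1.5mab$ and the acceleration limits are moderate.

3) The sharp asymptotic critical speed for small, possibly unequal, acceleration and braking limits, for constant stiffness and $I_z\le1.5mab$.

### C. Organization of the Paper

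Section II derives the model and the basic identity. Sections III and IV treat unrestricted and limited acceleration. Section V evaluates the results for the vehicles of [1], and Section VI concludes.

## II. Bicycle Model and Internal Dynamics

This section writes the internal dynamics without the acceleration and introduces the quantity that decides their stability.

### A. Acceleration-free model

Let $m$ and $I_z$ be the mass and yaw inertia, and let $a,b$ be the distances from the center of gravity to the front and rear axles. Let $v_x>0$ and $v_y$ be the body-frame speeds, $\tilde\theta$ the heading error, $\dot\theta_R$ the path yaw rate, and $r=\dot{\tilde\theta}+\dot\theta_R$. The model of [1] is

$$m(\dot v_y+v_xr)=F_f+F_r,\qquad I_z\dot r=aF_f-bF_r,$$

$$F_r=-C_r\frac{v_y-br}{v_x},\qquad \dot e_{lat}=v_y+v_x\tilde\theta .$$

Steering enters only through $F_f$. We allow the output $e_d=e_{lat}+d\tilde\theta$ with a constant look-ahead $d\ge0$; the design in [1] has $d=0$. Write $C_r(t)=k(t)C_0$ with $k\ge1$, and define

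$$\alpha=\frac{(a+b)C_0}{am},\quad \ell=\frac{I_z}{am}+d,\quad \kappa=\frac{b+d}{\ell},\quad w=\frac{I_z}{am}r-v_y .$$

Eliminating $F_f$ gives

$$\begin{aligned}\ell\dot{\tilde\theta}&=w-v_x\tilde\theta+\dot e_d-\tfrac{I_z}{am}\dot\theta_R,\\ \dot w&=v_x(\dot{\tilde\theta}+\dot\theta_R)-\alpha k\Big[\tilde\theta+\tfrac{(b+d)\dot{\tilde\theta}+b\dot\theta_R-\dot e_d}{v_x}\Big].\end{aligned}\tag{1}$$

These are the internal dynamics, with inputs $(\dot e_d,\dot\theta_R)$.

Measure time in units of $\sqrt{\ell/\alpha}$ and speed in units of $\sqrt{\alpha\ell}$, so that acceleration has unit $\alpha$. Write $v$ for the normalized speed, $\theta$ for $\tilde\theta$, and $c=\kappa/v$. With zero inputs, $\mathbf x=(\theta,w)$ satisfies

$$\dot\theta=w-v\theta,\qquad \dot w=(v-kc)\dot\theta-k\theta .\tag{2}$$

If $v$ is Lipschitz, this is equivalent to

$$\ddot\theta+kc\,\dot\theta+(k+\dot v)\theta=0 .\tag{3}$$

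For $k\equiv1$ and $d=0$, (3) is the unforced internal dynamics of [1].

A vehicle is *balanced* if $I_z=mab$, which means $\kappa=1$. Likewise, $I_z\le mab$ gives $\kappa\ge1$, and $I_z\le1.5mab$ gives $\kappa\ge2/3$. The *tangent speed* $v_T=\sqrt{\alpha b}$ is the speed at which steady cornering with $C_r=C_0$ has zero sideslip.

*Remark 1.* System (2) contains no derivative of $v$ or $k$. Mollifying these signals preserves their range and rate bounds, and changes a transition matrix by an arbitrarily small amount. The uniform stability properties below are therefore unchanged if only smooth signals are allowed.

### B. Swings and their gains

Where $\theta\neq0$, define

$$p=w/\theta,\qquad z=p-v,\qquad D(p,v,k)=z^2+k(1+cz).$$

Then (2) becomes

$$\dot\theta/\theta=z,\qquad \dot p=-D.\tag{4}$$

For a nonzero solution, the zeros of $\theta$ are isolated, and $p$ jumps from $-\infty$ to $+\infty$ at each of them. A *swing* is the part of a solution between two consecutive zeros, together with its signals $v,k$. Its *gain* $G$ is the ratio of the final to the initial value of $|w|$.

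A *weight* is a bounded, piecewise continuous function with $n(p)=1/p+O(p^{-2})$ as $|p|\to\infty$. Put $\langle n\rangle=\lim_{L\to\infty}\int_{-L}^{L}n$.

**Lemma 1.** *For a weight $n$, let $W=|\theta|\exp\int_0^pn$. Then $W/\|\mathbf x\|$ lies between two positive constants. Between zeros of $\theta$, $\dot W/W=z-nD$ almost everywhere. At each zero, $W$ is multiplied by $e^{\langle n\rangle}$. Every swing satisfies*

$$\ln G=\langle n\rangle+\int\big(z-n(p)D\big)\,dt .\tag{5}$$

*Proof.* The limits $N_\pm=\lim_{p\to\pm\infty}(\int_0^pn-\ln|p|)$ exist, and $N_+-N_-=\langle n\rangle$. Hence $\exp\int_0^pn$ is comparable to $\sqrt{1+p^2}$. The derivative follows from (4). Finally, $W$ tends to $|w|e^{N_-}$ just before a zero and to $|w|e^{N_+}$ just after it. This gives the jump factor and (5). ∎

We will also use

$$\psi(v)=\frac{v}{\sqrt{v^2+\kappa}},\qquad h(p,v,k)=\frac Dz=z+k\Big(\frac1z+\frac\kappa v\Big).$$

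At fixed $p$ and $k=1$,

$$\partial_vh=\frac1{z^2}-\frac1{\psi^2},\qquad \partial_v\frac zD=\frac{z^2/\psi^2-1}{D^2}.\tag{6}$$

## III. Stability Under Arbitrary Longitudinal Motion

This section restricts only the top speed and the stiffness range. Write $y_+=\max(y,0)$.

**Assumption 1.** The signals $v(t)\in(0,V]$ and $k(t)\in[1,K]$ are measurable, $1/v$ is locally bounded, and

$$\chi:=K\,\frac{(\sqrt\kappa-1)_+^2}{(\sqrt\kappa+1)^2}<1 .$$

The last condition is automatic if $K=1$ or $\kappa\le1$.

For $p\ne0$, define

$$\mu(p)=\min\{h(p,v,k):\ 0<v\le V,\ 1\le k\le K,\ pz>0\}.$$

Let $V_0=\kappa/2$ if $\kappa\le2$, and $V_0=\sqrt{\kappa-1}$ otherwise.

**Lemma 2.** *For $V>V_0$, the function $n=1/\mu$, with $n(0)=0$, is a weight with the sign of $p$. The function $\Gamma(V)=\langle n\rangle$ is continuous and strictly increasing, and has a unique zero $V_*$. If $\kappa\ge1$, it is independent of $K$, and with $R=\sqrt{V^2+\kappa}$,*

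$$\Gamma(V)=\int_{\sqrt\kappa}^{R}\frac{(s^3+\kappa)\,ds}{s(2s^2+\kappa s-\kappa)}+\lim_{L\to\infty}\Big(\int_{-L}^{-V}+\int_{V/R}^{L}\Big)\frac{z\,dz}{z^2+\kappa z/V+1}.\tag{7}$$

*Proof.* Since $h\to+\infty$ as $v\downarrow0$ or $z\downarrow0$, the minimum is attained and is continuous in $(p,V)$ for $p\ne0$.

For $p>0$, the best stiffness is $k=1$, and $h$ is convex in $v$. By (6), the best speed solves $p=v+\psi(v)$ if $p\le V+\psi(V)$, and equals $V$ otherwise. The choice $v=p/2$ and the Cauchy–Schwarz inequality give, for some $\gamma>0$,

$$\gamma p\le n(p)\le \frac{p}{(1+\sqrt\kappa)^2},\qquad 0<p\le2V .\tag{8}$$

For $p<0$, we have $h(p,V,1)=\kappa/V-|z|-1/|z|$ with $|z|>V$. Because $V>V_0$, this is bounded above by a negative constant, and hence so is $\mu$. If also $p\le-V(1/\kappa-1)_+$, then $v\le\min(1,\kappa)|z|$ for every $v\le V$. In that range, $h$ is nondecreasing in $k$ and $h(p,\cdot,1)$ is decreasing, so $\mu(p)=h(p,V,1)$.

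Thus $n$ is a weight, with bounds that are locally uniform in $V$, and $\Gamma$ is continuous. Increasing $V$ increases $n$, strictly so for large $|p|$. For $\kappa\ge1$, the minimizers found above cover every $p\neq0$. Substituting $s=\sqrt{v^2+\kappa}$ on $0<p<V+\psi(V)$, and $z=p-V$ elsewhere, gives (7).

For every $\kappa$, the right side of (7) is a lower bound for $\Gamma$ and tends to $+\infty$ with $V$. On the other hand, $h(p,V_0,1)$ vanishes at $p=\min(\kappa/2-1,0)$, so its reciprocal is not integrable immediately to the left of that point. There $\mu=h(p,V,1)$ for $V$ near $V_0$. Monotone convergence gives $\Gamma\to-\infty$ as $V\downarrow V_0$. ∎

**Proposition 1.** *Let $\chi<1$. There exist $M,\lambda>0$ such that, for all signals satisfying Assumption 1,*

$$\|\mathbf x(t)\|\le M\exp\Big(-\lambda\int_s^tv\Big)\|\mathbf x(s)\|,\qquad t\ge s,\tag{9}$$

*if and only if $V<V_*$. If $V>V_*$, some smooth periodic signals produce exponential growth. For $\kappa\ge1$, they can be chosen with $k\equiv1$.*

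*Proof.* Suppose $V<V_*$. Enlarging $V$ if necessary, assume $V>V_0$. The definition of $\mu$ gives

$$nD\ge z\quad\text{whenever } pz>0 .\tag{10}$$

Put $\varepsilon_p=\varepsilon/(1+|p|)$ and $\tilde n=n+\varepsilon_p|n|$. Choose $\varepsilon\in(0,1)$ so small that $\langle\tilde n\rangle<0$ and $(1+\varepsilon)\chi<1$. We show that $\Delta:=\tilde nD-z$ is at least a fixed positive multiple of $v$.

*Case 1: $p\le0$.* By (10) and $n(0)=0$,
$$\Delta\ge\varepsilon_p|z|=\varepsilon\frac{|p|+v}{1+|p|}\ge\varepsilon\min(1,v).$$

*Case 2: $p>v$.* Here $D\ge1$, so (10) gives $\Delta\ge\varepsilon_p\max(z,n)$. If $p\le2V$, then (8) gives $\Delta\ge\varepsilon\gamma v/(1+2V)$. If $p>2V$, then $z\ge p/2$ and $\Delta\ge\varepsilon V/(1+2V)$.

*Case 3: $0<p\le v$.* Here $v=p+|z|$. If $|z|\le v/(2\kappa)$, then $D\ge1/2$ and $\Delta\ge\gamma p/2+|z|$, which suffices. Otherwise, use

$$p\Big(\frac\kappa v-\frac1{|z|}\Big)=\kappa+1-\frac{\kappa|z|}{v}-\frac v{|z|}\le(\sqrt\kappa-1)_+^2 .$$

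For $\kappa>1$ this is the arithmetic–geometric mean inequality, and for $\kappa\le1$ the left side is negative. It follows that $D\ge-K|z|(\sqrt\kappa-1)_+^2/p$. By (8), $\Delta\ge(1-(1+\varepsilon)\chi)|z|$, and $|z|>v/(2\kappa)$.

For the weight $\tilde n$, Lemma 1 now gives $\dot W\le-\lambda vW$ between zeros of $\theta$ and a downward jump at each zero. This proves (9).

Conversely, let $V\ge V_*$. Fix $p_0$ such that $(V,1)$ is the minimizer for $|p|\ge p_0$, and let $\delta>0$ be small. Choose $(v,k)$ as a step function of $p$, as follows. Use $(V,1)$ for $|p|\ge p_0$ and for $|p|\le\delta$; note that $D(0,V,1)=V^2+1-\kappa>0$. At any other point, the minimizer has $D>0$. With that pair held fixed, $D>0$ and $|z/D-n|<\delta$ in a neighborhood of the point. Finitely many such neighborhoods cover $\delta\le|p|\le p_0$.

Under this rule, $p$ decreases from $+\infty$ to $-\infty$ in finite time. Applying (5) with the weight $z/D$ gives $\ln G=\Gamma(V)+O(\delta)$. Repeating the signals periodically produces the Floquet multiplier $-G$. For $\kappa\ge1$, only $k=1$ has been used.

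If $V>V_*$, then $G>1$ for small $\delta$, and Remark 1 gives smooth unstable signals. If $V=V_*$, then $G\to1$, while the part $p\ge p_0$ of each swing covers a fixed positive distance. This also contradicts (9). ∎

*Remark 2 (balanced vehicles).* For $\kappa=1$, put $q=\sqrt{4V^2-1}$. Integration of (7) gives

$$\Gamma=\frac{R-1}{2}+\frac{\ln(R-1)}2+\frac{\ln(2R-1)}4-\frac1q\Big[\operatorname{arccot}\frac{2V^2-1}{q}+\operatorname{arccot}\frac{2V^2+R}{qR}\Big],$$

with $\operatorname{arccot}$ valued in $(0,\pi)$. Here $\Gamma(1.46)\approx-0.0150$, $\Gamma(1.47)\approx0.0015$, and $V_*\approx1.469$. In physical units, the exact condition is

$$v_{x,\max}<V_*\sqrt{\alpha(b+d)} .\tag{11}$$

For $d=0$, the limit is about $1.469\,v_T$. For a prescribed top speed, (11) gives the exact look-ahead requirement. The upper stiffness bound plays no role. The guarantee covers any rear tire force whose ratio to the slip angle stays in $[C_0,KC_0]$, including the effects of load transfer.

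*Remark 3 (the stiffness-ratio bound cannot be enlarged).* Suppose $\chi>1$. For small $p>0$, take
$$(v_1,k_1)=\Big(\frac{p\sqrt\kappa}{\sqrt\kappa+1},1\Big),\qquad (v_2,k_2)=\Big(\frac{p\sqrt\kappa}{\sqrt\kappa-1},K\Big).$$
As $p\to0$, $ph_1\to(\sqrt\kappa+1)^2$ and $ph_2\to K(\sqrt\kappa-1)^2$. Thus $0<h_1<h_2$ and $D_1>0>D_2$. Average the two system matrices in proportions $1/|D_1|$ and $1/|D_2|$. By (4), the average has the eigenvector $(1,p)$, whose eigenvalue has the sign of $1/h_1-1/h_2>0$. Fast switching therefore destabilizes (2) for every $V>0$.

*Remark 4 (input-to-state stability).* If also $v_x\ge v_{x,\min}>0$, then (9) gives exponential decay in time, and the inputs enter (1) with bounded coefficients. By variation of constants, (1) is input-to-state stable, with gains independent of acceleration and jerk.

## IV. Stability Under Acceleration Limits

For $\kappa\ge1$, the worst profile of Section III brakes almost to a stop and then jumps to the top speed. This section determines what replaces it when acceleration is limited.

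**Assumption 2.** The stiffness is constant, $k\equiv1$. The speed is Lipschitz and satisfies
$$\underline v\le v\le V,\qquad -B\le u:=\dot v\le A,$$
where $0<\underline v<V$, $A>0$ and $0<B<1$.

The inequality $B<1$ is condition (A1) of [1]; it makes every frozen version of (3) Hurwitz. We call this envelope *stable* if (2) is exponentially stable with constants common to all its profiles. From (4),

$$\dot z=-(z^2+cz+1+u).\tag{12}$$

We also write $\mathbf x=\|\mathbf x\|(\sin\varphi,\cos\varphi)$. Then $p=\cot\varphi$ and $\dot\varphi=\Omega(\varphi,v):=D\sin^2\varphi$. The function $\Omega$ is smooth, is $\pi$-periodic in $\varphi$, and equals one at multiples of $\pi$.

### A. Reduction to closed swings

A swing is *closed* if its initial and final speeds are equal.

**Lemma 3.** *Under Assumption 2, the envelope is stable if and only if every closed swing has $G<1$.*

*Proof.* A closed swing can be repeated periodically, which proves necessity. For sufficiency, assume all closed swings have $G<1$.

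*Step 1: intervals without zeros.* Let $z_0=(1-B)\underline v/(2\kappa)$. By (12), $\dot z\le-z^2-(1-B)/2$ whenever $z\ge-z_0$. On an interval without zeros of $\theta$, we therefore have $z\le-z_0$ after a uniformly bounded time. From then on, $\theta$ decays exponentially. So does $\dot\theta$, since $\ddot\theta+c\dot\theta=-(1+u)\theta$ and $c\ge\kappa/V$. Hence there are $M_0\ge1$ and $\lambda_0>0$ such that

$$\|\mathbf x(t)\|\le M_0e^{-\lambda_0(t-s)}\|\mathbf x(s)\|\tag{13}$$

whenever $\theta\ne0$ on $(s,t)$.

*Step 2: nearly closed swings.* There are $\delta>0$ and $g\in(0,1)$ such that $G\le g$ whenever the initial and final speeds differ by at most $\delta$. Otherwise, there would be swings with speed differences tending to zero and $\liminf G\ge1$. Their durations are bounded above by (13), and below because $\Omega$ is bounded. By the Arzelà–Ascoli theorem, a subsequence converges to a closed swing with $G\ge1$, a contradiction.

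*Step 3: uncrossing.* Consider $N$ consecutive swings, with speeds $v_0,\dots,v_N$ at the zeros. Each swing is a curve across the rectangle $[0,\pi]\times[\underline v,V]$. Its value of $\ln G$ is the time integral of a fixed function of $(\varphi,v)$.

If two swings have their initial and final speeds in opposite strict orders, their curves meet. Exchanging their tails at a meeting point gives two admissible swings with the same product of gains. Each exchange strictly increases the sum of the products of initial and final speeds. After finitely many exchanges, the initial and final speeds are therefore matched in increasing order.

The increasing matching minimizes the sum of absolute differences. This sum is thus at most $|v_N-v_0|\le V$, the value obtained by matching $v_1,\dots,v_{N-1}$ with themselves. At most $V/\delta$ swings have a difference above $\delta$. By Steps 1 and 2, the product of gains is at most $(M_0/g)^{V/\delta}g^N$.

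By (13), the same product is at most $M_0^Ne^{-\lambda_0T}$, where $T$ is the total duration. Choose $\beta\in(0,1)$ with $g^{1-\beta}M_0^\beta\le1$. The weighted geometric mean of the two bounds is at most a constant times $e^{-\beta\lambda_0T}$. The incomplete first and last swings are covered by (13). ∎

The next lemma excludes low speeds from destabilizing swings when the limits are moderate.

**Lemma 4.** *Let Assumption 2 hold.*

*(i) If $c\ge c_0$ along a swing, where $0<c_0<2$, then*
$$\ln G\le\frac12\ln\frac{1+A}{1-B}-\frac{\pi c_0}{2\sqrt{1+A}} .\tag{14}$$

*(ii) If $\kappa\ge2/3$ and $A,B\le1/3$, every closed swing with $G\ge1$ has $v>\kappa$ throughout and lasts less than 6 time units.*

*Proof.* (i) Let $j=1-B$ for $z>0$ and $j=1+A$ for $z\le0$. Put $\nu(z)=z/(z^2+c_0z+j)$. By (12),

$$\frac{d}{dt}\Big(\ln|\theta|+\int_0^z\nu\Big)=-\nu\,\big[(c-c_0)z+1+u-j\big]\le0 .$$

Taking limits at the two zeros, as in Lemma 1, gives

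$$\ln G\le\langle\nu\rangle=\frac12\ln\frac{1+A}{1-B}-\frac{c_0}2\int_{-\infty}^{\infty}\frac{dz}{z^2+c_0z+j}.$$

Since $j\le1+A$, the last integral is at least $\pi/\sqrt{1+A}$.

(ii) For $c_0=0.3$, the right side of (14) is below $-0.06$. The swing therefore reaches a speed above $10\kappa/3$. Repeat it periodically, and suppose $v\le\kappa$ somewhere. Then there is an interval, at most one period long, on which $v\ge\kappa$ and the speed rises from $\kappa$ above $10\kappa/3$ and returns. Its length exceeds $14\kappa>9$.

By (12), each period has a single stretch with $z\ge0$, lasting at most $\int_0^\infty dz/(z^2+2/3)<2$. Our interval meets at most two stretches with $z<0$. Since $c\le1$ on the interval, each contributes at most

$$\int_{-\infty}^0\frac{dz}{z^2+z+2/3}=\sqrt{\tfrac{12}5}\Big(\frac\pi2+\arctan\sqrt{\tfrac35}\Big)<3.5 .$$

The interval is thus shorter than 9, a contradiction. Hence $c<1$ throughout, and the same estimates bound the duration by 5.5. ∎

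### B. Sawtooth criterion

Let $\sigma(t)$ be the periodic triangular wave that rises from $\sigma_-$ to $\sigma_+$ with slope $A$ and returns with slope $-B$. The profile

$$v(t)=\min\{V,\max\{\underline v,\sigma(t)\}\}$$

is a *clipped sawtooth*. Let $\boldsymbol\Phi(\sigma_-,\sigma_+)$ be the transition matrix of (2) over one period of $\sigma$.

**Proposition 2.** *Let Assumption 2 and at least one of the following hold:*

- *(a) $\kappa=1$;*
- *(b) $\kappa\ge2/3$ and $A,B\le1/3$;*
- *(c) $\underline v^2\ge\max\{1-\kappa,\ \kappa^2/(4(1-B))\}$.*

*Then the envelope is stable if and only if*

$$\det\big(\mathbf I+\boldsymbol\Phi(\sigma_-,\sigma_+)\big)>0\quad\text{for all real }\sigma_-<\sigma_+ .\tag{15}$$

*Proof.* If the envelope is stable, the eigenvalues of $\boldsymbol\Phi$ lie in the open unit disc, and (15) holds.

Otherwise, Lemma 3 gives a closed swing with $G\ge1$. We will construct a swing with gain $\bar G\ge G$ whose profile is one period of a clipped sawtooth. Its matrix $\boldsymbol\Phi$ has the eigenvalue $-\bar G\le-1$. Since $\det\boldsymbol\Phi=e^{-\int c}\in(0,1)$, the other eigenvalue lies in $(-1,0)$, and (15) fails.

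We first treat cases (a) and (c).

*Step 1: two crossing points.* In both cases, $\rho:=\sqrt{v^2+\kappa}\ge1$ and $0<\psi'=\kappa/\rho^3<1$. On the curves $z=\pm\psi(v)$,

$$\frac d{dt}(z\mp\psi)\le-D+B(1\pm\psi'),\qquad D=1+\psi^2\pm\kappa/\rho .$$

This upper bound is negative. For the upper sign, $D>1+\psi'$. For the lower sign, case (c) gives $D\ge1-c^2/4\ge B$, and case (a) gives

$$D-(1-\psi')=(\rho-1)^2(\rho+1)/\rho^3>0 .$$

Thus every admissible trajectory crosses these curves only downward. Our swing crosses $z=\psi$ at a single point $Q_1$ and then $z=-\psi$ at a single point $Q_2$. Let their angles be $\varphi_1,\varphi_2$.

In case (c), $\Omega>0$ everywhere. In case (a), $D=(p-v)^2+p/v$ is positive for $p\ge0$, and $p\ge v-\psi>0$ along the swing up to $Q_2$. In both cases, therefore, $\varphi_1<\varphi_2$ and $\Omega>0$ on $[0,\varphi_2]\times[\underline v,V]$.

Repeat the swing periodically. It consists of an *inner arc* over $[\varphi_1,\varphi_2]$, where $|z|\le\psi$, and an *outer arc* over $[\varphi_2,\varphi_1+\pi]$, where $|z|\ge\psi$. In case (a), the outer arc need not be a graph over $\varphi$.

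*Step 2: two barriers.* Consider the trajectory through $Q_1$ with $\dot v=-B$ and the trajectory through $Q_2$ with $\dot v=A$. Continue each in both time directions, holding the speed constant once it reaches a bound. We claim that they define graphs $v_B(\varphi)$ on $[\varphi_2-\pi,\varphi_2]$ and $v_A(\varphi)$ on $[\varphi_1,\varphi_1+\pi]$, on which $\Omega>0$.

This needs proof only in case (a), for $v_A$ after $Q_2$ and $v_B$ before $Q_1$. The set $\{D\le0\}$ lies in $\{p<0,\ v\le1/2\}$, and

$$\partial_vD=2(v-p)-p/v^2>0\qquad(p<0).\tag{16}$$

Moreover, $V>1/2$. Otherwise, $D\le0$ at $p=-1/2$ for every admissible speed, and no swing could exist.

Follow either trajectory away from its starting point. Its speed increases at a constant rate until it reaches $V$. At a first contact with $D=0$, we would have $\dot p=0$, so by (16) $D$ would be strictly increasing. This is impossible when zero is approached from above. Once the speed equals $V$, $\Omega$ has a positive lower bound. The claim follows.

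Wherever $\Omega>0$, an admissible trajectory satisfies $-B/\Omega\le dv/d\varphi\le A/\Omega$. Applying the scalar comparison principle near the barriers gives

$$\begin{aligned}v&\ge\bar v(\varphi):=\max\{v_B(\varphi),v_A(\varphi)\}&&\text{on the inner arc},\\ v&\le\bar v(\varphi):=\min\{v_A(\varphi),v_B(\varphi-\pi)\}&&\text{on the outer arc}.\end{aligned}$$

Equality holds at the endpoints, so $\bar v$ extends to a continuous $\pi$-periodic function. Its graph is an admissible trajectory with $\Omega>0$. In each period it brakes, possibly holds $\underline v$, accelerates, and possibly holds $V$. Its profile is therefore a clipped sawtooth.

*Step 3: comparison of gains.* Let $\bar n(p)$ be the value of $z/D$ on the graph of $\bar v$. It is a weight, and (5) gives $\ln\bar G=\langle\bar n\rangle$. By (5) again, it suffices to prove

$$z\le\bar n(p)D\tag{17}$$

along the original swing. Fix a point $(p,v)$ of that swing, and let $y$ be any speed between $v$ and $\bar v$. Both $y+\psi(y)$ and $y-\psi(y)$ increase with $y$.

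On the inner arc, $v_B\le y\le v$. By Step 1, the braking barrier has $z\le\psi$ there, so $p\le y+\psi(y)$. The original swing has $z\ge-\psi$, so $p\ge y-\psi(y)$. By (6), lowering the speed from $v$ to $\bar v$ cannot decrease $z/D$. This gives (17).

On the outer arc, $v\le y\le\bar v$. Before $\varphi=\pi$, we have $p\le v-\psi(v)\le y-\psi(y)$. After $\varphi=\pi$, the braking barrier has $z\ge\psi$, so $p\ge y+\psi(y)$. In either case, $|p-y|\ge\psi(y)$.

If $D>0$ at the original point, then $D>0$ on the whole segment, using (16) in case (a). By (6), raising the speed to $\bar v$ cannot decrease $z/D$, which gives (17). If $D\le0$, then $p<0$, so $z<0$ and $\bar n<0$. Inequality (17) is then immediate. This completes cases (a) and (c).

*Step 4: case (b).* By Lemma 4(ii), the original swing belongs to the envelope with minimum speed $\max(\underline v,\kappa)$. That envelope satisfies (c), so it contains a sawtooth swing with gain at least one. By Lemma 4(ii), this swing never reaches the speed $\kappa$. It is therefore also a clipped sawtooth for the original envelope. ∎

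*Remark 5.* Each matrix in (15) is a product of at most four constant-acceleration transition matrices. No jerk bound or dwell time enters. When (15) holds, input-to-state stability follows as in Remark 4.

### C. Critical speed for small limits

Let $V_c$ be the supremum of the top speeds for which the envelope is stable.

**Proposition 3.** *Under Assumption 2, fix $\kappa\ge2/3$ and $\underline v$. As $A+B\to0$, uniformly in the ratio $A/B$,*

$$V_c=\frac{\pi\kappa}{S}\big(1+O(A+B)\big),\qquad S=(A+B)\sin\frac{\pi A}{A+B}.\tag{18}$$

*Proof.* Put $\epsilon=A+B$, and note that $2\min(A,B)\le S\le\pi\min(A,B)$. Consider a closed swing with duration $T\le6$ and highest speed $\hat v$, where $\kappa/\hat v=O(\epsilon)$. By Lemma 4, every closed swing with $G\ge1$ has these properties.

Since $\int u=0$, we have $\int|u|\le2T\min(A,B)=O(S)$. Hence $c=(\kappa/\hat v)(1+O(\epsilon))$. Writing $(\theta,\dot\theta)=E(\sin\phi,\cos\phi)$ in (3) gives

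$$\dot\phi=1+c\sin\phi\cos\phi+u\sin^2\phi,\qquad 2\dot E/E=-u\sin2\phi-2c\cos^2\phi .$$

Thus $T=\pi+O(\epsilon)$, $\phi=\pi t/T+O(\epsilon)$, and

$$2\ln G=-\int_0^Tu\sin\frac{2\pi t}{T}\,dt+O(\epsilon S)-\frac{\pi\kappa}{\hat v}\big(1+O(\epsilon)\big).\tag{19}$$

The function $u+B$ lies in $[0,A+B]$ and has integral $BT$. The first term of (19) is therefore largest when $u=A$ on an arc of length $TB/(A+B)$ centered at $3T/4$ modulo $T$, and $u=-B$ elsewhere. Its maximum is $TS/\pi$. Hence $G\ge1$ forces $\hat v\ge(1-O(\epsilon))\pi\kappa/S$. Lemma 3 gives the lower bound on $V_c$.

For the upper bound, use this maximizing $u$ with $\hat v=(1+C\epsilon)\pi\kappa/S$, and start from $\phi(0)=0$. For small $\epsilon$, the speed stays above $\underline v$. The final angle is continuous in $T\in[3,4]$ and equals $T+O(\epsilon)$. Some $T$ therefore gives $\phi(T)=\pi$, and hence a closed swing. For a sufficiently large constant $C$, (19) gives $G>1$. ∎

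*Remark 6.* Condition (A1) of [1] is thus not sufficient by itself: arbitrarily gentle acceleration destabilizes the model at a high enough speed. With equal limits $|\dot v_x|\le a_{\max}$ and $d=0$, the asymptotic boundary is a limit on power per unit mass,

$$a_{\max}v_{x,\max}\sim\frac\pi2\,b\,\alpha\sqrt{\alpha/\ell}.\tag{20}$$

Estimate (14), which treats speed and acceleration as independent, certifies only $V<\pi\kappa/(A+B)$ to leading order. The exact limit is larger by the factor $1/\sin(\pi A/(A+B))$, which is unbounded as the limits become more unequal.

## V. Numerical Results

This section evaluates the formulas with the parameters of [1]. No simulations or vehicle tests were performed. The Lincoln MKZ has $mab/I_z=1.0001$ and is treated as balanced when (11) is used.

**Table I. Critical speeds from Proposition 1 ($d=0$)**

| Vehicle and lowest rear stiffness | $\kappa$ | $\alpha$ (m/s²) | $v_T$ (m/s) | Critical speed (m/s) |
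|---|---|---|---|---|
| MKZ, nominal | 1.00 | 453 | 26.8 | 39.3 |
| MKZ, $0.2\hat C_r$ | 1.00 | 90.5 | 12.0 | 17.6 |
| Loaded MKZ ($1.3\hat m$, $1.3\hat I_z$), $0.2\hat C_r$ | 1.00 | 69.6 | 10.5 | 15.4 |
| Bolt EUV, nominal | 1.11 | 346 | 23.4 | 34.2 |

### A. Constant stiffness

The simulations in [1] reach 30 m/s. By Table I, no speed profile in that range can destabilize the nominal MKZ's internal dynamics.

Over the whole MKZ uncertainty box of [1], $\alpha\ge69.6$ m/s², and $c>0.34$ at speeds up to 30 m/s. Lemma 3 and (14), with $c_0=0.3$, therefore prove stability for $|\dot v_x|\le23$ m/s² and any positive minimum speed. Such limits also satisfy case (b) of Proposition 2, so (15) is exact at higher speeds. For the third row of Table I, (20) gives about 1.1 kW/kg, far beyond ordinary driving.

### B. Time-varying stiffness

This margin disappears if the stiffness varies within the same box, a situation that [1] excludes by assumption. At constant speed, use $k=K$ from each zero of $\dot\theta$ until $\theta+c\dot\theta=0$, and use $k=1$ otherwise. Put $\zeta=c/2$ and $\zeta_K=\sqrt K\zeta<1$. Solving the two constant-coefficient equations gives

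$$G=\sqrt K\exp\Big(-\frac{\zeta_K\arccos\zeta_K}{\sqrt{1-\zeta_K^2}}-\frac{\zeta(\pi-\arccos\zeta)}{\sqrt{1-\zeta^2}}\Big).$$

For the loaded MKZ at 30 m/s with $C_r\in[0.2,1.8]\hat C_r$, we have $K=9$, $\zeta\approx0.175$ and $G\approx1.17$. The heading oscillation grows although $e_{lat}\equiv0$.

By (11), a look-ahead of $d=4.5$ m removes this instability. It gives internal stability for every stiffness history in that interval and every speed profile up to 30 m/s. The exact threshold is about 4.41 m.

## VI. Conclusion

This paper gave exact stability limits for the internal dynamics of feedback-linearizing lateral control in the linear bicycle model. Under unrestricted acceleration and Assumption 1, the critical speed is the zero of a scalar function. For a balanced vehicle without look-ahead, it is about 1.469 times the tangent speed at the lowest stiffness. Under acceleration limits and constant stiffness, clipped sawtooth profiles decide stability in each of the three cases of Proposition 2.

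The sawtooth criterion is not proved outside those cases, and the borderline stiffness ratio $\chi=1$ is not treated. When acceleration is limited and stiffness also varies, Proposition 1 remains sufficient, but the exact boundary is open.
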